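# Stop-learning caps the equilibria of monotone plasticity rules at two bits per functional synapse, and a Hebbian leak lifts the cap

Claude

*Autonomous unpublished manuscript*

## Abstract

Biasing plasticity towards depression lets a neuron store patterns with few functional synapses. We ask how far rules of this kind can go, and what holds them back. We consider all monotone rules, in which the Hebbian gain does not increase with the postsynaptic current and the weight decay does not decrease with the weight. For $\alpha N$ unbiased random $\pm1$ patterns on $N\to\infty$ excitatory inputs, we find the exact trade-off between sparseness and false positives among equilibria that store every pattern and whose gains do not all vanish. If Hebbian plasticity stops above the firing threshold, these equilibria hold at most two bits per functional synapse, whatever the decay. The optimal rule instead keeps a small Hebbian term above threshold. Suitably tuned, it improves on maximally-imbalanced plasticity in both sparseness and information at every load $0<\alpha<1$. As $\alpha\to0$ its efficiency grows as $2\ln(1/\alpha)/\ln\ln(1/\alpha)$, which is optimal in this class. The proofs concern exact equilibria, not the speed at which they are reached.

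## Author Summary

Many models of learning leave synapses alone once a neuron responds correctly. We show that, in a simple model of recognition memory and for a broad family of rules, this economy has a hidden price. Patterns accumulate exactly at the firing threshold, and holding each one there uses up a synapse. A weak, continued potentiation by patterns that are already known lifts most of them off the threshold and allows more synapses to be silenced.

## Introduction

If functional synapses are expensive, a memory should be judged by the information it holds per functional synapse [1]. Sacramento, Wichert and van Rossum [2] studied this efficiency in an excitatory perceptron that learns from positive examples. They showed that an excess of depression acts as an $L_1$ penalty and raises the efficiency. They suspected that their rule was not optimal, and pointed to $L_0$ minimisation as the route to further gains.

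Their rule has a second ingredient, the stop-learning condition [3], which switches Hebbian plasticity off for patterns that already make the neuron fire. Here we ask what this condition costs. We find that it imposes a ceiling which no convex penalty can lift, and we determine the best rule of the same convex type once it is dropped.

Earlier work on sparse storage has mostly treated one constraint at a time, using the non-rigorous replica method. Examples are optimal dilution [4, 5], gaps in the weight distribution [6] and pruned Hebbian learning, whose efficiency can diverge [7]. The $L_1$ problem is equivalent to a random matrix game, studied with replicas in [8] and rigorously, mainly for square matrices, in [9, 10]. For a given convex problem, cavity equations [11] have been established under various regularity assumptions (e.g. [12, 13]). They have been used to find optimal losses [14] and barriers for convex penalties [15] in regression.

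To optimise over all rules, we need equations that hold for all of them at once, including rules that are discontinuous, have many equilibria or are tuned to the patterns. We obtain them by sharpening a transport bound of Montanari and Zhou [16], extending it to binary inputs, and applying it to both the pattern matrix and its transpose. At an equilibrium the two bounds can only hold as equalities.

## Results

### The model

The patterns $x^1,\dots,x^K$ are the rows of a $K\times N$ matrix $X$ of independent, uniform $\pm1$ entries, with $K/N\to\alpha\in(0,1)$. The weights satisfy $w_i\ge0$. An input $x$ evokes the current $h=w\cdot x/\sqrt N$, and the neuron fires if $h\ge\theta$, where $\theta>0$. The patterns are *stored* if their currents satisfy $h_k\ge\theta$ for all $k$.

Let $F$ be the fraction of non-zero weights and $p\le1/2$ the probability of firing to a fresh random lure. As in [2], the information per synapse is $\alpha J(p)$ and the efficiency is

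$$S=\frac{\alpha J(p)}{F},\qquad J(p)=2-(1+p)\log_2(1+p)+p\log_2p. \tag{1}$$

We consider rules of the form

$$\Delta w_i=\epsilon\,[\,g(h)\,x_i-d(w_i)\,], \tag{2}$$

followed by rectification. The rule is *monotone* if the gain $g$ is non-increasing and the decay $d$ is non-decreasing. With $\Theta$ the Heaviside function, the choice $g=1-\Theta(h-\theta)$, $d=\lambda$ gives the imbalanced rule in Eq 4 of [2].

At an *equilibrium* the updates cancel over the pattern set, with intermediate values allowed at jumps. That is, there are gains $y_k\in[g(h_k+),g(h_k-)]$ such that $K^{-1}\sum_ky_kx^k_i\in[d(w_i-),d(w_i+)]$, where $d(0-)=-\infty$. The equilibria are the minimisers over $w\ge0$ of the convex energy

$$\frac{\sqrt N}{K}\sum_k\ell(h_k)+\sum_ir(w_i),\qquad \ell'=-g,\quad r'=d. \tag{3}$$

Our upper bounds use only the ordering that this implies. Writing $u=X^\top y/\sqrt K$, we call $(w,y)$ a *memory state* if $w\geq0$ stores the patterns, $y\ne0$, and

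$$h_k<h_l\ \Rightarrow\ y_k\ge y_l,\qquad\qquad w_i<w_j\ \Rightarrow\ u_i\le u_j. \tag{4}$$

The condition $y\neq 0$ is automatic when $d(w)>0$ for $w>0$. A memory state is *stop-learning* if $y_k=0$ whenever $h_k>\theta$.

The *maximally-imbalanced solution* of [2] minimises $\sum_iw_i$ subject to storage. With its Lagrange multipliers as gains, it is a stop-learning state.

All results hold on one event of probability one. The rule and the threshold may depend on $N$ and $X$. A *limit point* is a limit of $(F,p)$ along a sequence of memory states with $N\to\infty$. We write $Z$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $\bar\Phi=1-\Phi$.

### Stop-learning limits the efficiency to two bits

Let $\mu(t)=\mathbb E[(Z-t)^2\mid Z>t]$.

**Theorem 1.** *Every limit point of stop-learning states satisfies*

$$F\ge\alpha(1-p),\qquad\text{and hence}\qquad S\le\frac{J(p)}{1-p}<2. \tag{5}$$

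*Maximally-imbalanced solutions attain $F=\alpha(1-p)$. For them $F\to\bar\Phi(\tau)$ and $p\to\bar\Phi(\kappa)$, where $\tau,\kappa>0$ are the unique solution of*

$$\bar\Phi(\tau)=\alpha\Phi(\kappa),\qquad \mu(\tau)\mu(-\kappa)=1. \tag{6}$$

*Their efficiency tends to $2$ as $\alpha\to0$.*

The intuition is a leave-one-out argument, familiar from the sampling lemma [17]. Before it is learned, a pattern is just a lure, and is rejected with probability $1-p$. Stop-learning raises such a pattern exactly to threshold. This imposes one linear equation on the weights, which takes one synapse to satisfy.

At a given false positive rate, therefore, no convex penalty improves on the bound that the $L_1$ penalty already meets.

### A Hebbian leak gives the optimal monotone rule

Consider the *leaky rule*

$$\Delta w_i=\epsilon\,\big\{[\,1-\Theta(h-\theta)+\rho\,]\,x_i-\max(\lambda,\gamma w_i)\big\}. \tag{7}$$

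The leak $\rho>0$ keeps Hebbian plasticity going above threshold. In Eq 3 it rewards the mean margin, an idea also used in [18]. The decay is the derivative of the reverse Huber penalty [19], a known convex relaxation of sparseness [20].

For $\tau,\kappa\ge0$, $0<s\le1$ and $c\ge0$, define

$$\eta_s(z)=\min\{(z-\tau)_+,\,sz_+\},\qquad D_c(z)=\max\{\kappa-z,\,c\},$$

$$\chi_s=\mathbb E[Z\eta_s(Z)],\qquad m_s=\chi_s^2\big/\mathbb E[\eta_s(Z)^2],$$

and

$$\alpha^*(\tau,\kappa)=\sup_{s,c}\ \min\left\{\frac{\chi_s}{\Phi(\kappa-c)},\ \frac{m_s}{\mathbb E[D_c(Z)^2]}\right\}. \tag{8}$$

**Theorem 2.** *Let $\tau,\kappa\ge0$.*

*(a) If some limit point of memory states has $F\le\bar\Phi(\tau)$ and $p\le\bar\Phi(\kappa)$, then $\alpha\le\alpha^*(\tau,\kappa)$. For $\tau=0$ the condition on $F$ can be dropped.*

*(b) If $\alpha<\alpha^*(\tau,\kappa)$, there are constants $\theta,\rho_0,\gamma_0>0$ with the following property. Take any positive sequence $\delta=o(N^{-1/2})$ and set*

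$$\rho=\delta\rho_0,\qquad\lambda=\delta\tau/\sqrt K,\qquad\gamma=\delta\gamma_0/\sqrt K.$$

*Then Eq 7 has equilibria, and for large $N$ all of them store every pattern. They satisfy $F\to\bar\Phi(\tau)$, and $p$ tends to a limit below $\bar\Phi(\kappa)$.*

Thus Eq 8 is the storage capacity of the whole class at prescribed sparseness and false positive rate, and the leaky rule attains it.

### The leak removes the ceiling

**Theorem 3.** *(a) At every load $0<\alpha<1$, some leaky rule has strictly smaller limiting $F$ and strictly smaller limiting $p$ than the maximally-imbalanced solution.*

*(b) Let $L=\ln(1/\alpha)$, and let $\alpha\to0$ after $N\to\infty$. Every limit point of memory states satisfies*

$$S\le(2+o(1))\,\frac{L}{\ln L}. \tag{9}$$

*There are leaky rules that attain equality, with $p\to0$.*

The two ratios in Eq 8 explain this growth. The leak raises every stored current by $c$ standard deviations, so only a fraction $\Phi(\kappa-c)$ of the patterns remains at threshold. Producing the shift takes about $c^2/2L$ synapses per pattern. The two requirements meet at $c^2\approx2\ln L$.

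The ceiling is already broken at $\alpha=0.1$, the reference load of [2]. There Eq 6 gives $F\approx0.088$, $p\approx0.12$ and $S\approx1.65$. For $\tau=2$, $\kappa=0$, $s=1$ and $c=0.75$, the ratios in Eq 8 are $0.1004$ and $0.1011$. Some leaky rule therefore has $F\approx0.023$ and $S>2.7$. This particular example accepts nearly half of the lures, whereas the gains in Theorem 3 involve no such sacrifice.

### Synaptic weight distributions

All of the above follows from a description of the memory states themselves. We identify a vector with the step function on $(0,1)$ that lists its entries, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Thus $\|w\|$ is the root-mean-square weight. We realise $Z$ as the function $\Phi^{-1}$ on $(0,1)$, and abbreviate $\|f(Z)\|$ to $\|f\|$.

Rescale a memory state, together with its threshold, so that $\|w\|=\|y\|=1$. By Eq 4 we can order the synapses and patterns so that $w,u,h$ are non-decreasing and $y$ is non-increasing.

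**Theorem 4.** *Every sequence of memory states with $N\to\infty$ has a subsequence along which the rescaled threshold tends to some $\kappa\in[0,\infty)$, $p\to\bar\Phi(\kappa)$, and $w,u,y,h$ converge almost everywhere to*

$$W=\frac{\eta(Z)}{\|\eta\|},\qquad U=Z-\eta(Z),\qquad Y=\frac{D(Z)}{\|D\|},\qquad H=Z+D(Z). \tag{10}$$

*Here $\eta\ge0$ is non-decreasing, $D$ is non-increasing, both are 1-Lipschitz, $z+D(z)\ge\kappa$, and*

$$\chi:=\mathbb E\,\eta'(Z)=\alpha\,\mathbb E|D'(Z)|=\sqrt\alpha\,\|\eta\|\,\|D\|>0. \tag{11}$$

In particular, the limiting weight distribution is a Lipschitz image of a Gaussian. It cannot have a log-normal tail, or a tail $\exp(-\mathrm{const}\cdot w^\beta)$ with $\beta<2$. For the maximally-imbalanced solution it is the law of a multiple of $(Z-\tau)_+$, so the exponent $1.4$ fitted in [2] does not describe the asymptotic tail.

## Discussion

Among monotone rules, the main obstacle to efficient storage at low load is the stop-learning condition. Changing the penalty cannot take the efficiency past two bits, while a weak leak makes it unbounded. The leak is local to the synapse and needs no signal beyond those used in [2]. The theory also distinguishes the two regimes by an observable. Under maximal imbalance a fraction $1-p$ of the stored patterns sits at threshold, whereas under the optimal rule at low load almost none do.

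The results have several limits. They concern exact equilibria. At a finite learning rate the weights fluctuate around these, and we have not bounded the learning time. They exclude rules that simply halt with all gains zero, such as Eq 3 of [2], whose end point depends on its history. They also exclude non-monotone mechanisms, such as pruning after learning or a minimal non-zero weight [6, 7], so Eq 9 is not a bound on all weight configurations. Finally, we assumed independent, unbiased inputs and no false negatives.

Under these assumptions, no monotone rule produces heavy-tailed weights. If the broad distributions reviewed in [21] do have heavy tails, their explanation must lie outside this setting.

## Methods

Almost surely $\|X\|_{\rm op}=O(\sqrt N)$ [22, Theorem 4.4.5], so $\|h\|=O(\|w\|)$ and $\|u\|=O(\|y\|)$. By Helly's theorem, monotone functions bounded in $L^2(0,1)$ converge along a subsequence almost everywhere, in $L^1$, and weakly in $L^2$. We pass to such subsequences without comment. The Euclidean norm is written $\|\cdot\|_2$.

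### A transport bound for the currents

Let $Q_v$ be the non-decreasing rearrangement of a vector $v$, and let $A(v)=\langle Z,Q_v\rangle$. This is the maximum of $\langle Z,\cdot\rangle$ over permutations of $v$. It is therefore sublinear, with $0\le A(v)\le\|v\|$.

The next lemma allows any $\alpha\in(0,\infty)$ and weights of either sign, so it also applies to $X^\top$. For Gaussian patterns, and with $1$ on the right-hand side, it is the upper bound in [16, Theorem 1].

**Lemma 5.** *Almost surely the following holds. Suppose that, along a subsequence, $\|w\|=1$, $Q_w\to W$ and $Q_h\to H$, and that the law of the lure current converges to a law with quantile function $G$. Then*

$$\sqrt\alpha\,\|H-G\|\le\langle Z,W\rangle. \tag{12}$$

*Proof.* Fix $\psi\in C_c^\infty(\mathbb R)$ with Lipschitz constant $\Lambda$. Let $\psi^\sharp(t)=\sup_{t'}\{\psi(t')-(t'-t)^2\}$, which is bounded and $\Lambda$-Lipschitz. We show that for each $\varepsilon>0$, with summable failure probability, all $w$ with $\|w\|\le1$ satisfy

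$$\frac1K\sum_k\psi(h_k)\le\mathbb E_x\,\psi^\sharp\!\Big(\frac{w\cdot x}{\sqrt N}\Big)+\frac{A(w)^2}{\alpha}+\varepsilon. \tag{13}$$

*Step 1: reduction to few classes.* Given the bound on $\|X\|_{\rm op}$, both sides of Eq 13 are Lipschitz in $w$, uniformly in $N$. We may therefore assume that the entries of $w$ are multiples of $1/n$, for a large fixed integer $n$.

Write $w=w^\circ+v$, where $w^\circ$ contains the entries of modulus greater than $M$. A *class* is obtained by fixing $w^\circ$ and permuting the entries of $v$ outside the support of $w^\circ$. The right-hand side of Eq 13 is constant on each class.

Since $\sum_i|w_i^\circ|\le N/M$, the number of classes is at most

$$\binom{2N+j}{j}(N+1)^{2Mn+1},\qquad j=\lfloor nN/M\rfloor.$$

Its exponential growth rate tends to zero as $M\to\infty$.

The maximum over a class of the left-hand side of Eq 13 changes by at most $2\|\psi\|_\infty/K$ when one pattern is replaced. By the bounded differences inequality, it exceeds its mean by $\varepsilon$ with probability at most $\exp(-K\varepsilon^2/2\|\psi\|_\infty^2)$. For large fixed $M$, a union bound thus reduces the claim to an estimate of this mean, uniform over classes.

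*Step 2: Gaussian replacement.* Condition on the columns in the support of $w^\circ$. Put $\xi_k=w^\circ\cdot x^k/\sqrt N$ and

$$\Psi(X)=\max_v\sum_k\psi\big(\xi_k+v\cdot x^k/\sqrt N\big),$$

where $v$ ranges over the class. We use Lindeberg's method as in [23]. Replacing the maximum by $\beta^{-1}\ln\sum_v\exp(\beta\,\cdot)$ changes $\Psi$ by at most $N\ln(2Mn+1)/\beta$.

Each matrix entry appears in one summand, with coefficient at most $M/\sqrt N$. The third derivative of the smoothed maximum in that entry is therefore $O(N^{-3/2})$, with a constant depending only on $\beta,M,\psi$. Replacing the entries one at a time by standard normals changes its mean by $O(\sqrt N)$. Letting $N\to\infty$ and then $\beta\to\infty$ gives $\mathbb E\Psi(X)=\mathbb E\Psi(\Gamma)+o(N)$, where $\Gamma$ is a standard Gaussian matrix.

*Step 3: Gaussian comparison.* Let $\zeta$, $\mathbf g\in\mathbb R^K$ and $\mathbf z\in\mathbb R^N$ be independent and standard normal. Gordon's inequality [24] states that, for finite families of vectors $v_i,y_j$ and constants $c_{ij}$,

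$$\mathbb E\max_i\min_j\{y_j\cdot\Gamma v_i+\zeta\|y_j\|_2\|v_i\|_2+c_{ij}\}\le\mathbb E\max_i\min_j\{\|v_i\|_2\,\mathbf g\cdot y_j+\|y_j\|_2\,\mathbf z\cdot v_i+c_{ij}\}.$$

We maximise over pairs $(v/\sqrt N,f)$ with $f\in\mathbb R^K$, minimise over $\|y\|_2\le\Lambda\sqrt K$, and use the constants $\sum_k\psi(\xi_k+f_k)-y\cdot f$. These infinite index sets are allowed by continuity and monotone convergence.

Choosing $f=\Gamma v/\sqrt N$ shows that the left-hand side is at least $\mathbb E\Psi(\Gamma)-O(\sqrt N)$. With $\sigma=\|v\|$, the right-hand side is the mean of

$$\max_{v,f}\Big\{\sum_k\psi(\xi_k+f_k)-\Lambda\sqrt K\,\big(\|f-\sigma\mathbf g\|_2-\mathbf z\cdot v/\sqrt N\big)_+\Big\}.$$

Let $\varrho=\max_v(\mathbf z\cdot v)_+/\sqrt N$. Projecting $f$ onto the ball of radius $\varrho$ around $\sigma\mathbf g$ bounds this expression by $\sum_k\psi^\sharp(\xi_k+\sigma\mathbf g_k)+\varrho^2$.

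Now $\varrho/\sqrt N\le A(v)+\|Q_{\mathbf z}-Z\|$, and the last term tends to zero in mean square. Also $A(v)\le A(w)+A(-w^\circ)$. Since $w^\circ$ occupies a fraction at most $M^{-2}$ of the entries, Cauchy–Schwarz makes $A(-w^\circ)$ uniformly small for large $M$. Finally, because $|v_i|\le M$, the central limit theorem gives

$$\mathbb E\psi^\sharp(\xi_k+\sigma\mathbf g_k)=\mathbb E_x\psi^\sharp(w\cdot x/\sqrt N)+o(1)$$

uniformly over classes. This proves Eq 13.

*Step 4: duality.* By Borel–Cantelli, Eq 13 holds eventually for each rational $\varepsilon$ and each $\psi$ in a countable, uniformly dense family. Taking limits,

$$\int_0^1\psi(H)-\int_0^1\psi^\sharp(G)\le\langle Z,W\rangle^2/\alpha.$$

This extends to all bounded continuous $\psi$: add a constant to make $\psi\geq0$, and approximate from below by compactly supported functions. By Kantorovich duality [25, Theorem 5.10], the supremum of the left-hand side is the squared quadratic Wasserstein distance between the two laws. On the line this equals $\|H-G\|^2$. ∎

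The lure current need not be Gaussian, since a few weights might dominate. The next lemma deals with this possibility.

**Lemma 6.** *In Lemma 5, $G$ is the quantile function of $\|W\|Z+R$, where $R$ is independent of $Z$, symmetric, and of variance $1-\|W\|^2$. For every non-decreasing $f\in L^2(0,1)$,*

$$\langle G,f\rangle\ge\|W\|\,\langle Z,f\rangle. \tag{14}$$

*If equality holds for a non-constant $f$, then $\|W\|=1$ and $G=Z$.*

*Proof.* Split $w$ at a level that tends to infinity so slowly that the norm of the small entries tends to $\|W\|$. Their contribution to the lure current is asymptotically normal. The remaining contribution is independent and symmetric, with fourth moment at most $3$. It converges along a subsequence to the required $R$.

For $0<t<1$, the integral $\int_t^1G$ is the maximum of $\mathbb E[(\|W\|Z+R)1_E]$ over events $E$ of probability $1-t$. The event $E=\{Z>\Phi^{-1}(t)\}$ gives $\|W\|\int_t^1Z$. It is optimal only if the values of $\|W\|Z+R$ on $E$ lie above those off $E$, which forces $R=0$. Both claims now follow from

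$$\langle G-\|W\|Z,f\rangle=\int_0^1\Big(\int_t^1(G-\|W\|Z)\Big)\,df(t).\qquad∎$$

### The form of a memory state

*Proof of Theorem 4.* Pass to limits $W,U,Y,H$. The rescaled threshold is bounded by $\|h\|$, so it also converges, and $H\ge\kappa\ge0$. Let $G$ and $\tilde G$ be the limiting quantile functions of $w\cdot x/\sqrt N$ and $y\cdot\tilde x/\sqrt K$, for fresh sign vectors $x$ and $\tilde x$. Set

$$a=\langle Z,W\rangle,\qquad b=-\langle Z,Y\rangle.$$

Lemma 5, applied to $X$ and to $X^\top$, gives

$$\sqrt\alpha\,\|H-G\|\le a,\qquad\|U-\tilde G\|\le\sqrt\alpha\,b. \tag{15}$$

Evaluating $y^\top Xw$ in two ways gives $\langle u,w\rangle=\sqrt{K/N}\,\langle y,h\rangle$. The covariance of two functions on $(0,1)$ is

$$\tfrac12\iint(f_1(t)-f_1(t'))(f_2(t)-f_2(t'))\,dt\,dt'.$$

The integrand is non-negative for $(u,w)$ and non-positive for $(y,h)$, and the means converge. Fatou's lemma therefore yields

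$$\langle U,W\rangle\le\sqrt\alpha\,\langle Y,H\rangle. \tag{16}$$

On the other hand, Eqs 14 and 15 and Cauchy–Schwarz give

$$\begin{aligned}\sqrt\alpha\,\langle Y,H\rangle&=\sqrt\alpha\,\langle Y,G\rangle+\sqrt\alpha\,\langle Y,H-G\rangle\le-\sqrt\alpha\,b\|W\|+a\|Y\|,\\ \langle U,W\rangle&=\langle\tilde G,W\rangle+\langle U-\tilde G,W\rangle\ge a\|Y\|-\sqrt\alpha\,b\|W\|.\end{aligned}$$

The two bounds coincide. By Eq 16, each of the four estimates used is an equality.

If $W$ were constant, then $a=0$ and $H=G$. This is impossible, since $H\ge0$ while $G$ has mean zero and variance one. So $W$ is non-constant and $a>0$. Lemma 6 gives $\|Y\|=1$ and $\tilde G=Z$, and equality in Cauchy–Schwarz gives $H=G+aY/\sqrt\alpha$.

If $Y$ were constant, $H$ would be unbounded below, because $G$ has a non-degenerate Gaussian component. So $Y$ is non-constant and $b>0$. Lemma 6 now gives $\|W\|=1$ and $G=Z$, whence $p\to\bar\Phi(\kappa)$. The remaining equality in Cauchy–Schwarz determines $U$, and we have

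$$H=Z+\frac{a}{\sqrt\alpha}\,Y,\qquad U=Z-\sqrt\alpha\,b\,W. \tag{17}$$

Define $\eta(Z)=\sqrt\alpha\,bW$ and $D(Z)=aY/\sqrt\alpha$. The four functions $\eta$, $z-\eta$, $-D$ and $z+D$ are non-decreasing, so $\eta$ and $D$ are 1-Lipschitz. By Gaussian integration by parts, each expression in Eq 11 equals $\sqrt\alpha\,ab$. ∎

### The cost of stop-learning

*Proof of Theorem 1.* At any limit point, $\eta$ vanishes below $\Phi^{-1}(1-F)$. Since $\eta'\le1$, we have $\chi\le F$.

Under stop-learning, $D=0$ wherever $z+D(z)>\kappa$. This cannot happen for $z<\kappa$, so $D(z)=\kappa-z$ there. Eq 11 gives

$$F\ge\chi\ge\alpha\Phi(\kappa)=\alpha(1-p).$$

The function $J$ is strictly convex, with $J(0)=2$ and $J(1)=0$. As $0<p\le1/2$, Eq 5 follows.

We next note that, for large $N$,

$$\|(X^\top y/\sqrt K)_+\|\ge\tfrac12(1-\sqrt\alpha)\,\|y\|\qquad\text{for all }y\ge0. \tag{18}$$

Indeed, take any sequence with $\|y\|=1$, $Q_y\to Q\ge0$ and $Q_u\to U$. Then $\langle Z,Q\rangle\le\|Z_+\|=1/\sqrt2$, and $\|\tilde G_+\|=1/\sqrt2$ by symmetry. Lemma 5 gives $\|U_+\|\ge(1-\sqrt\alpha)/\sqrt2$, and Fatou's lemma completes the argument. By Farkas' lemma, Eq 18 implies that the patterns can be stored, so maximally-imbalanced solutions exist.

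For these solutions $y\ge0$. Hence $D\ge0$, and so $D=(\kappa-z)_+$. Moreover $u_i$ takes its maximal value at every functional synapse. Thus $z-\eta(z)$ is constant above $\tau=\Phi^{-1}(1-F)$. It follows that $F=\chi=\alpha\Phi(\kappa)$ and $\eta=(z-\tau)_+$, and Eq 11 becomes Eq 6.

Given $Z>t$, the overshoot $Z-t$ has density proportional to $e^{-tx-x^2/2}$ on $x>0$. So $\mu$ decreases strictly from $\infty$ to $0$, with $\mu(0)=1$. The second equation of Eq 6 therefore makes $\kappa$ an increasing function of $\tau$ that vanishes at zero. The first then has a unique solution, with $\tau,\kappa>0$. As $\alpha\to0$, both $\tau$ and $\kappa$ diverge, so $p\to0$ and $S\to2$. ∎

### No monotone rule exceeds the capacity

*Proof of Theorem 2(a).* Take $\eta$ and $D$ from Theorem 4. The hypotheses imply $0\le\eta(z)\le(z-\tau)_+$ and $D(z)\ge\kappa-z$.

The quantity $\chi_s$ increases continuously and strictly from $0$ to $\chi_1=\bar\Phi(\tau)$, so we can choose $s$ with $\chi_s=\chi$. For each $z$, the value $\eta_s(z)$ is the point of $[0,(z-\tau)_+]$ nearest to $sz$. Therefore

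$$\|\eta_s\|^2-2s\chi_s\le\|f\|^2-2s\,\mathbb E[Zf(Z)]\qquad\text{whenever }0\le f\le(z-\tau)_+. \tag{19}$$

Taking $f=\eta$ gives $\|\eta\|\ge\|\eta_s\|$.

Put $q=\mathbb E|D'(Z)|=\chi/\alpha$, and choose $c\ge0$ with $\Phi(\kappa-c)=\min\{q,\Phi(\kappa)\}$. We claim that $\|D\|\ge\|D_c\|$. For $c=0$ this holds pointwise.

For $c>0$, let $f=D-D_c$ and $z_0=\kappa-c$. Below $z_0$ we have $f\ge0$ and $f'\ge0$. Above $z_0$ we have $f'\le0$. Also $\int f'\phi=0$. Since $\bar\Phi/\phi$ is decreasing,

$$\mathbb Ef(Z)=f(-\infty)+\int f'\,\bar\Phi\ \ge\ \frac{\bar\Phi(z_0)}{\phi(z_0)}\int f'\phi=0.$$

Hence $\|D\|^2-\|D_c\|^2\ge2\,\mathbb E[D_cf]\ge2c\,\mathbb Ef\ge0$, as claimed.

Eq 11 now gives

$$\alpha=\frac\chi q\le\frac{\chi_s}{\Phi(\kappa-c)},\qquad\alpha=\frac{\chi^2}{\|\eta\|^2\|D\|^2}\le\frac{m_s}{\|D_c\|^2}. \tag{20}$$

Without any condition on $F$, we still have $\chi^2\le\|\eta\|^2/2$, because $\eta\geq0$. So $\alpha\le1/(2\|D_0\|^2)$. Since $\mu(-\kappa)\ge1$, this is the minimum in Eq 8 at $\tau=0$, $s=1$, $c=0$. ∎

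### The leaky rule attains the capacity

*Proof of Theorem 2(b).* We construct a solution of Eq 11 and show that every equilibrium converges to it.

*Step 1: parameters.* Choose $s,c$ for which both ratios in Eq 8 exceed $\alpha$. Lower $s$ until the first ratio equals $\alpha$. This does not decrease $m_s$, as follows from Eq 19 at the new value of $s$, with $f$ a multiple of the old $\eta_s$.

Next raise $\kappa$ and $c$ by the same positive amount until the second ratio equals $\alpha$. The first is unaffected. We now have $s<1$ and $c,\kappa>0$, and the pair $(\eta_s,D_c)$ satisfies Eq 11.

Let $W_0,U_0,Y_0,H_0$ be given by Eq 10 for this pair. They satisfy Eq 17 with $a_0=\langle Z,W_0\rangle>0$ and $b_0=-\langle Z,Y_0\rangle>0$. Set

$$\theta=\kappa,\qquad\rho_0=c/\|D_c\|,\qquad\gamma_0=(1-s)\|\eta_s\|/s.$$

Then $(W_0,U_0)$ and $(H_0,Y_0)$ take values, respectively, in the closed sets

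$$\begin{aligned}\mathcal G_1&=\{w=0,\ u\le\tau\}\cup\{w>0,\ u=\max(\tau,\gamma_0w)\},\\ \mathcal G_2&=\{h=\theta,\ y\ge\rho_0\}\cup\{h>\theta,\ y=\rho_0\}.\end{aligned}$$

The first is a non-decreasing graph and the second a non-increasing one.

*Step 2: equilibria store the patterns.* The energy in Eq 3 grows quadratically, so equilibria exist. Take any one, and divide its gains by $\delta$. Then $(w_i,u_i)\in\mathcal G_1$ and $y_k\ge\rho_0$. Moreover $y_k=\rho_0$ if $h_k>\theta$, and $y_k=\rho_0+1/\delta$ if $h_k<\theta$.

Write $\sigma=\|w\|$ and $\nu=\|y\|\ge\rho_0$. Eq 18 gives $\nu=O(1+\sigma)$. Since $y_kh_k\le\rho_0h_k+\theta y_k$,

$$\gamma_0\sigma^2\le\langle u,w\rangle=\sqrt{K/N}\,\langle y,h\rangle=O(\sigma+\nu).$$

So $\sigma$ and $\nu$ are bounded. In particular $y_k=O(\sqrt N)$, which is eventually less than $1/\delta$. Hence no $h_k$ lies below $\theta$. The equilibrium is a memory state, and $\sigma$ is bounded away from zero.

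*Step 3: identification of the limit.* Take a subsequence as in Theorem 4 along which $\sigma$ and $\nu$ converge, and keep the same letters for their limits. Then $(\sigma W,\nu U)\in\mathcal G_1$ and $(\sigma H,\nu Y)\in\mathcal G_2$ almost everywhere. Monotonicity of the graphs gives

$$0\le\langle\nu U-U_0,\sigma W-W_0\rangle-\sqrt\alpha\,\langle\nu Y-Y_0,\sigma H-H_0\rangle.$$

Substituting Eq 17 for both solutions, the right-hand side equals

$$-(\nu a_0+\sigma a)\,(1-\langle Y,Y_0\rangle)-\sqrt\alpha\,(\nu b+\sigma b_0)\,(1-\langle W,W_0\rangle).$$

The functions $Y,Y_0,W,W_0$ have unit norm, and all the coefficients are positive. So $Y=Y_0$ and $W=W_0$, and then $H=H_0$ and $U=U_0$.

Where $Y_0$ is large, we have $H_0=\theta$ and $\sigma H_0=\theta$, so $\sigma=1$. Where $H_0>\theta$, we have $\nu\rho_0=\rho_0$, so $\nu=1$. Thus $p\to\bar\Phi(\kappa)$, with $\kappa$ strictly above its original value.

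Finally, $\liminf F\ge\mathbb P(W_0>0)=\bar\Phi(\tau)$. Every functional synapse has $u_i\ge\tau$, so $\limsup F\le\mathbb P(U_0\ge\tau)=\bar\Phi(\tau)$. These limits do not depend on the subsequence. ∎

### Comparison with maximal imbalance and the low-load limit

*Proof of Theorem 3(a).* Let $\tau,\kappa>0$ solve Eq 6. Both ratios in Eq 8 equal $\alpha$ at $s=1$, $c=0$. For small $c>0$, choose $s$ with $\chi_s=\chi_1-c^{3/2}$, so that $s\to1$ as $c\to0$. The first ratio then exceeds $\alpha$, because its denominator falls linearly in $c$.

Eq 19 with $f=\eta_1$ gives $\|\eta_s\|^2\le\|\eta_1\|^2-2sc^{3/2}$. Therefore

$$\frac{m_s}{m_1}\ge1+2c^{3/2}\Big(\frac1{\|\eta_1\|^2}-\frac1{\chi_1}\Big)-o(c^{3/2}).$$

The bracket is positive, since $\|\eta_1\|^2=\chi_1\mu(\tau)<\chi_1$. As $\|D_c\|^2\le\|D_0\|^2+c^2$, the second ratio also exceeds $\alpha$ for small $c$. Both inequalities survive a small increase of $\tau$, and Theorem 2(b) applies. ∎

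*Proof of Theorem 3(b).* With $F=\bar\Phi(\tau)$ and $\tau\ge0$, Cauchy–Schwarz and the standard Gaussian tail bounds give

$$m_s\le\mathbb E[Z^21_{Z>\tau}]\le F(\tau^2+2)\le2F\,(\ln(1/F)+1). \tag{21}$$

For the upper bound, put $t=F/\alpha$, so that $S\le2/t$. We may assume $t\le\ln L/L$, since otherwise Eq 9 holds. Eqs 20 and 21, with $\|D_c\|\ge c$, yield a $c\geq0$ such that

$$\bar\Phi(c)\le t,\qquad c^2\le2t\,(L+\ln(1/t)+1).$$

The first inequality gives $c^2\ge(2-o(1))\ln(1/t)$. The second then gives

$$tL\ge(1-o(1))\ln(1/t)\ge(1-o(1))\ln L,$$

which proves Eq 9.

For the lower bound, fix $\varepsilon>0$. Choose $\beta>0$ so small that $(1+\varepsilon)(1-e^{-\beta})^2>\beta^2$, and set

$$F=\bar\Phi(\tau)=(1+\varepsilon)\,\alpha\,\frac{\ln L}{L},\qquad\kappa=(\ln L)^{1/4},\qquad c=\kappa+\sqrt{2\ln L},\qquad s=\frac\beta{\tau^2}.$$

Then $\tau^2\sim2L$. Given $Z>\tau$, the variable $\tau(Z-\tau)$ converges to a unit exponential. Hence

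$$\chi_s\ge F\,\mathbb E[\min\{\tau(Z-\tau),\beta\}\mid Z>\tau]=F\,(1-e^{-\beta}+o(1)).$$

Also $\|\eta_s\|^2\le s^2F(\tau^2+2)$, so

$$m_s\ge(2-o(1))\,FL\,(1-e^{-\beta})^2/\beta^2.$$

The denominators in Eq 8 satisfy $\Phi(\kappa-c)\le1/L$ and $\|D_c\|^2\le c^2+\kappa^2+1=(2+o(1))\ln L$. Both ratios therefore exceed $\alpha$ for small $\alpha$.

Theorem 2(b) supplies a leaky rule with this $F$ and with $p<\bar\Phi(\kappa)\to0$. Its efficiency is $(2-o(1))L/((1+\varepsilon)\ln L)$. Letting $\varepsilon\to0$ slowly completes the proof. ∎
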